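\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Consistency and Minimax Optimality of Sparse Fisher's Discriminant Analysis for Partially Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Class labels are often scarce when covariates are plentiful. For such data, Lu and Qiao proposed a sparse linear discriminant that adds a non-convex hinge loss for unlabeled observations to a least squares loss. Their bound on its distance from the Bayes direction concerns the population criterion only, grows with the weight of the hinge loss, and does not vanish with the penalty. In this article, we find the exact threshold on the weight below which the non-vanishing term can be removed. We then show that the threshold is caused by a normalization constraint. Without the constraint, the criterion is Fisher consistent for every weight, and the error bound decreases with the weight. Our main result is a finite-sample bound. After a recoding of the responses, the estimator based on $n$ observations, $n_l$ of them labeled, has squared angular error of order $s\log(ed/s)/(n_l\rho^2+n\rho^8)$. Here $d$ is the dimension, $s$ is the sparsity, $\rho^2=\Delta^2/(1+\Delta^2)$, and $2\Delta$ is the Mahalanobis distance between the classes. Neither $\Delta$ nor the covariance needs to be known, and a matching minimax lower bound holds. At any fixed separation, the difference-convex algorithm attains the fully labeled rate with order $s\log(ed/s)$ labels.
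\end{abstract}

\section{Introduction}
A binary classifier predicts a label $y\in\{+1,-1\}$ from covariates $x\in\R^d$. When the classes are Gaussian with a common covariance, the best classifier is linear, and Linear Discriminant Analysis (LDA) estimates its coefficient vector. In high dimensions this vector is usually assumed to be sparse and is estimated with an $\ell_1$ penalty, as in the ROAD classifier \cite{road} and direct sparse discriminant analysis \cite{dsda}. These methods use labeled observations only.

Lu and Qiao \cite{lq} introduced Semi-Supervised Sparse LDA ($S^3$LDA), which also charges each unlabeled observation the modified hinge loss $U(z)=(1-|z|)_+$ at its score $z$. This loss, familiar from large-margin semi-supervised learning \cite{ws}, moves the boundary away from regions of high density. The purpose of this article is to determine what it contributes to the estimation of the Bayes direction. Two difficulties have to be addressed.

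\subsection{Working with a Non-convex Loss}
Let the classes be $N(\pm\mu,\Sigma)$, let $\tilde\Sigma=\Sigma+\mu\mu'$, and suppose that the normalized Bayes vector $\omega_0=\Sigma^{-1}\mu/(\mu'\Sigma^{-1}\mu)$ has $s$ nonzero entries. The main theorem of \cite{lq}, Theorem 2 there, concerns the minimizer $\omega^\lambda$ of the population criterion under the constraint $\omega'\mu=1$. With weight $C$ on the hinge loss and penalty level $\lambda$, it gives
\begin{equation}\label{old}
\|\omega^\lambda-\omega_0\|_2\le\frac{\lambda\sqrt s+C\sqrt{\lambda_{\max}(\tilde\Sigma)}}{\lambda_{\min}(\tilde\Sigma)}.
\end{equation}
The proof treats the hinge loss as a Lipschitz perturbation. As a result, the bound is best when the unlabeled data are discarded, and it does not give consistency for any $C>0$.

We use the shape of the hinge risk instead. It is convex along every ray from the origin, and among scores of a given variance it is smallest in the Bayes direction. These two facts let us move $C$ from the numerator of the bound to the denominator. They hold even when the mixture has no valley between the classes.

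\subsection{Working with an Unknown Covariance}
A population bound does not say how many observations are needed, and much has been learned about this question since \cite{lq}. With fully labeled data, Cai and Zhang \cite{cz} established the optimal order $s\log d/n$ for sparse LDA. Cai, Ma and Zhang \cite{chime} obtained the same order without labels by an EM algorithm, given a good starting value and a sufficiently large separation. Both papers allow unequal priors and an unknown center, which we do not consider.

For partially labeled data with identity covariance, \c Tifrea et al.\ \cite{tifrea} found the minimax rate without sparsity, and Azar and Nadler \cite{an} studied statistical and computational thresholds with sparsity. Wang et al.\ \cite{sharp} gave variable selection guarantees for a method based on random projections.

An unknown covariance can hide a weak mixture from the second moments. Verzelen and Arias-Castro \cite{va} showed that detecting a sparse symmetric mixture then requires a squared signal of order $\{s\log(ed/s)/n\}^{1/4}$, and they attained this order with first absolute moments of projections. Bui \cite{bui} found the worst-case rate $(d/n)^{1/8}$ for a two-point mixing measure. The exponent 8 in our rate has the same origin, and our lower bound adapts the construction in \cite{va}. Estimating the discriminant from the non-normality of projections is also an established idea \cite{cure,ddw,rnv}.

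To our knowledge, these works do not give the minimax rate for a sparse discriminant with unknown covariance as a joint function of the two sample sizes and the separation. We determine this rate and show that a recoded $S^3$LDA criterion attains it, with tuning parameters that do not depend on the separation.

Section 2 describes the model and the criterion, and Section 3 the algorithm and its tuning. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Semi-supervised LDA under the Gaussian Model}
We use the model of the theoretical section of \cite{lq}. The label $Y$ equals $\pm1$ with equal probabilities and $X\mid Y\sim N(Y\mu,\Sigma)$, where $d\ge2$, $\mu\ne0$ and $\Sigma$ is positive definite. The Bayes vector $\beta=\Sigma^{-1}\mu$ has at most $s$ nonzero entries, $1\le s\le d$. Put
\[
\Delta^2=\mu'\Sigma^{-1}\mu,\qquad \tau=\sqrt{1+\Delta^2},\qquad \rho=\Delta/\tau .
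\]
An inner product or norm without a subscript refers to $\tilde\Sigma=\E XX'$, so that $\|\omega\|^2=\omega'\tilde\Sigma\omega$. We also write $\|\omega\|_\Sigma^2=\omega'\Sigma\omega$. The Bayes direction is $u_*=\beta/\|\beta\|$. Since $\tilde\Sigma\beta=\tau^2\mu$ and $\|\beta\|=\Delta\tau$,
\begin{equation}\label{geom}
\omega'\mu=\rho\langle\omega,u_*\rangle\quad\text{for all }\omega .
\end{equation}

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. We measure the error of $\omega$ by
\[
\ell(\omega)=1-\frac{\omega'\mu}{\Delta\|\omega\|_\Sigma},\qquad \bar\ell(\omega)=\min\{\ell(\omega),\ell(-\omega)\},
\]
with $\ell(0)=1$. Thus $\ell(\omega)$ is one minus the cosine of the $\Sigma$-angle between $\omega$ and $\beta$. The rule $\mathrm{sign}(\omega'x)$ has misclassification rate exactly $\Phi(-\Delta\{1-\ell(\omega)\})$.

\subsection{Population Criterion}
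With the labels coded as $\pm\delta$, the $S^3$LDA risk is
\[
R(\omega)=\E(\delta Y-\omega'X)^2+C\,\E U(\omega'X).
\]
The vector $\omega^\lambda$ in \eqref{old} minimizes $R(\omega)+\lambda\|\omega\|_1$ subject to $\omega'\mu=1$, and it does not depend on $\delta$. The constraint involves the unknown mean and is not imposed by the algorithm of \cite{lq}. We therefore study the criterion both with and without it.

\subsection{Proposed Method}
Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $y_i$ observed only for $i\le n_l$. Define
\[
\tilde y_i=\tfrac12\sqrt{n/n_l}\;y_i\quad(i\le n_l),\qquad \tilde y_i=0\quad(i>n_l).
\]
Our estimator $\hat\omega$ is any minimizer over $\R^d$ of
\begin{equation}\label{Q}
Q(\omega)=\frac1n\sum_{i=1}^n(\tilde y_i-\omega'x_i)^2+\frac Cn\sum_{i=1}^nU(\omega'x_i)+\lambda\|\omega\|_1 .
\end{equation}
Up to an additive constant, $\E Q(\omega)=R(\omega)+\lambda\|\omega\|_1$ with $\delta=\frac12\sqrt{n_l/n}$. Hence \eqref{Q} is a sample version of the $S^3$LDA risk. It differs from the version in \cite{lq} in that both losses are applied to all observations. The zero responses allow $\tilde\Sigma$ to be estimated from the whole sample. The size of the other responses makes the noise from the labels comparable to the noise from the covariates.

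\section{Implementation}
\subsection{Algorithm}
We follow the difference-convex (DC) scheme of \cite{lq,ws}, adding a rescaling of the starting value. Write $U=U_1-U_2$ with $U_1(z)=(|z|-1)_+$ and $U_2(z)=|z|-1$. Then $Q_2(\omega)=Cn^{-1}\sum_iU_2(\omega'x_i)$ and $Q_1=Q+Q_2$ are convex.

\textbf{Step 1.} Let $\tilde\omega$ minimize $n_l^{-1}\sum_{i\le n_l}(y_i-\omega'x_i)^2+\lambda_l\|\omega\|_1$. Let $\omega^{(0)}$ minimize $Q$ on the ray $\{t\tilde\omega:t\ge0\}$, on which $Q$ is convex.

\textbf{Step 2.} Take a subgradient $g_k$ of $Q_2$ at $\omega^{(k)}$, and let $\omega^{(k+1)}$ minimize the convex function
\[
\bar Q_k(\omega)=Q_1(\omega)-Q_2(\omega^{(k)})-g_k'(\omega-\omega^{(k)}).
\]

\textbf{Step 3.} Return the first $\omega^{(k)}$ with $Q(\omega^{(k)})-Q(\omega^{(k+1)})\le1/n$, and call it $\hat\omega_{\rm DC}$.

We have $\bar Q_k\ge Q$, with equality at $\omega^{(k)}$, and $0\le Q(\omega^{(k)})\le Q(0)\le C+1/4$. The algorithm therefore stops after at most $(C+2)n$ iterations.

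\subsection{Tuning Parameter Selection}
Let $M>1$. Denote by $\mathcal P(s,\Delta,M)$ the class of the above distributions with sparsity at most $s$, separation $\Delta$, and all eigenvalues of $\Sigma$ in $[1/M,M]$. For the finite-sample results we fix any $C\ge3$ and take
\begin{equation}\label{tune}
\lambda=A\sqrt{L/n},\qquad\lambda_l=A\sqrt{L/n_l},\qquad L\ge\log(ed/s),\qquad A\ge A_0,
\end{equation}
where $A_0\ge1$ is a sufficiently large constant depending only on $M$ and $C$. The choice $L=\log(ed)$ requires no knowledge of $s$. The choice $L=\log(ed/s)$, used for the lasso in \cite{blt}, gives the exact minimax order.

\section{Theoretical Property}
We begin with two propositions on the unpenalized risk. The first gives Fisher consistency for every weight and every separation.

\begin{proposition}\label{p1}
If $t>0$, $\|u\|=1$ and $u'\mu\ge0$, then
\[
\E U(tu'X)-\E U(tu_*'X)\ge\frac{\rho^4e^{-\Delta^2/2}}{56}\min(t,t^{-1})\,\|u-u_*\|^2 .
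\]
If $\delta,C\ge0$ are not both zero, then $R$ is minimized over $\R^d$ at $\omega_*=t_*u_*$ for some $t_*>0$. The minimizer is unique when $\delta>0$, and unique up to sign when $\delta=0$.
\end{proposition}

The second describes the growth of $R$ around $\omega_*$, uniformly in $\Delta$.

\begin{proposition}\label{p2}
Let $C\ge3$, $0\le\delta\le1/2$ and $\kappa=\tau(\delta\rho+\rho^4)$. Then $3/10\le t_*\le C$. There is $c>0$, depending only on $C$, such that whenever $\omega'\mu\ge0$,
\[
R(\omega)-R(\omega_*)\ge c\min\{\kappa\|\omega-\omega_*\|^2,\ \|\omega-\omega_*\|\}.
\]
\end{proposition}

We now return to the constrained problem of \eqref{old}. Theorem \ref{t1} says when the second term of that bound can be removed.

\begin{theorem}\label{t1}
Let $h(v)=\E U(1+\sqrt vZ)$, and define $C^*$ by
\[
\frac1{C^*}=\sup_{v>\Delta^{-2}}\frac{h(\Delta^{-2})-h(v)}{v-\Delta^{-2}} .
\]
Then $22\le C^*<\infty$. Let $\omega^\lambda$ be any minimizer of $R(\omega)+\lambda\|\omega\|_1$ subject to $\omega'\mu=1$. If $0\le C<C^*$, then
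\[
\|\omega^\lambda-\omega_0\|_2\le\frac{\lambda\sqrt s}{(1-C/C^*)\lambda_{\min}(\tilde\Sigma)},
\]
and the factor $1-C/C^*$ can be omitted when $C\le11$. If $C>C^*$, then $\omega_0$ does not minimize $R$ under the constraint, and $\liminf_{\lambda\to0}\|\omega^\lambda-\omega_0\|_2>0$.
\end{theorem}

The last assertion corrects Theorem 1 of \cite{lq}, which states Fisher consistency under the constraint for all $C$. That theorem rests on Proposition 2 there, whose proof checks stationarity only. On the constraint set, the hinge risk in fact has infimum zero, approached at infinity. Without the constraint there is no threshold, and a larger weight improves the bound.

\begin{theorem}\label{t2}
Let $\delta>0$ and $C,\lambda\ge0$. Every nonzero minimizer $\omega$ of $R(\omega)+\lambda\|\omega\|_1$ over $\R^d$ satisfies
\[
\Big\|\frac{\omega}{\|\omega\|}-u_*\Big\|_2\le\frac{\lambda\sqrt s}{\{\delta\rho+B(C)\}\lambda_{\min}(\tilde\Sigma)},\qquad
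B(C)=\frac{C\rho^4e^{-\Delta^2/2}}{56\max\{1,2\delta,(C\tau)^{1/3}\}^2}.
\]
All minimizers are nonzero if $\lambda\|u_*\|_1<2\delta\rho+C/2$.
\end{theorem}

The function $B$ is increasing and grows like $C^{1/3}$. The term $\delta\rho$ is the length of the least squares solution and reflects the normalization on the left. Our main result is the following finite-sample counterpart.

\begin{theorem}\label{t3}
Use the tuning \eqref{tune}. There are positive constants $c_0=c_0(M,C)$ and $K_A=K_A(M,C,A)$ with the following property. For all $0\le n_l\le n$, all $0<\Delta\le e^{c_0n}$ and every distribution in $\mathcal P(s,\Delta,M)$, with probability at least $1-e^{-sL}$, every minimizer $\hat\omega$ of \eqref{Q} satisfies
\[
\bar\ell(\hat\omega)\le K_A\min\Big\{1,\ \frac{sL}{n_l\rho^2+n\rho^8}\Big\}.
\]
\end{theorem}

No method has a better rate, even if it is given $s$ and $\Delta$.

\begin{theorem}\label{t4}
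Let $d\ge5$, $2\le s\le d$, $\Delta>0$ and $M>1$. There is $c=c(M)>0$ such that every estimator $\check\omega$ satisfies
\[
\sup_{P\in\mathcal P(s,\Delta,M)}P\Big[\bar\ell(\check\omega)\ge c\min\Big\{1,\ \frac{s\log(ed/s)}{n_l\rho^2+n\rho^8}\Big\}\Big]\ge\frac17 .
\]
Moreover, $\sup_{P\in\mathcal P(s,\Delta,M)}P(\check\omega'\mu\le0)\ge\Phi(-\sqrt{n_l}\,\Delta)$.
\end{theorem}

The loss $\bar\ell$ ignores the sign, which only labels can determine. To choose it, set aside $n_0=\lfloor n_l/2\rfloor$ labeled observations before fitting. This changes the rate by a factor of at most two. Then orient $\hat\omega$ so that $\sum y_i\hat\omega'x_i\ge0$ on these observations. Given $\hat\omega\ne0$, the orientation is wrong with probability $\Phi(-\sqrt{n_0}\,\Delta\{1-\bar\ell(\hat\omega)\})$. This is at most $e^{-n_0\Delta^2/8}$ when $\bar\ell(\hat\omega)\le1/2$, and Theorem \ref{t4} shows that the exponent has the right order.

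Theorems \ref{t3} and \ref{t4} determine the value of an unlabeled observation. Up to constants, it is worth one labeled observation when $\Delta\ge1$, and $\Delta^6$ of one when $\Delta\le1$. In the latter range, the excess misclassification rate of the correctly oriented rule has minimax order
\[
\min\Big\{\Delta,\ \frac{s\log(ed/s)}{n_l\Delta+n\Delta^7}\Big\}.
\]
With a known identity covariance, the unlabeled sample size is multiplied by $\Delta^3$ instead of $\Delta^7$ \cite{tifrea}.

Theorem \ref{t3} concerns a global minimizer of a non-convex function. The last theorem concerns the vector that the algorithm returns.

\begin{theorem}\label{t5}
Use the tuning \eqref{tune}, and let $1/M\le\Delta\le M$. There is $K_A=K_A(M,C,A)$ such that, if $n_l\ge K_AsL$, then for every distribution in $\mathcal P(s,\Delta,M)$, with probability at least $1-e^{-sL}$,
\[
\ell(\hat\omega_{\rm DC})\le K_A\,sL/n .
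\]
\end{theorem}

Since $M$ is arbitrary, this covers any fixed separation, however small. Once the labels suffice for a rough starting value, $O(n)$ convex programs give the rate that would be optimal if all $n$ observations were labeled.

\section{Conclusion}
The term proportional to $C$ in \eqref{old} can be removed below an explicit threshold, and for every $C$ once the normalization constraint is dropped. With the coding in \eqref{Q}, the same two losses give an estimator that is minimax rate optimal from vanishing to exponentially large separation.

Some questions remain. The finite-sample theorems concern \eqref{Q}, and we make no claim for the version whose least squares term uses the labeled data alone. As in the theory of \cite{lq}, the classes are balanced and centered. The computational guarantee requires a separation in a fixed range and order $sL$ labels. The evidence in \cite{an} suggests that some condition on the labels is needed for any efficient method.

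\section*{Appendix}
The letters $c$ and $K$ denote positive constants that depend at most on $M$ and $C$ and may change between occurrences. Constants $K_A$ may also depend on $A$. If $w$ is supported on a set $S$ of size at most $s$, then
\begin{equation}\label{l1}
\|w+\gamma\|_1-\|w\|_1\ge\|\gamma\|_1-2\|\gamma_S\|_1\ge-\sqrt s\|\gamma\|_2 .
\end{equation}
In the class $\mathcal P(s,\Delta,M)$ we also have $\|\gamma_S\|_1\le\sqrt{Ms}\,\|\gamma\|$.

\subsection*{Proof of Proposition \ref{p1}}
Let $\omega=tu$ with $\|u\|=1$, and put $r=u'\mu$. By \eqref{geom}, $|r|\le\rho$ and $\|u-u_*\|^2=2(1-r/\rho)$. The variable $Yu'X$ is distributed as $V=r+\sqrt{1-r^2}Z$. With $H(t,r)=\E U(tV)$,
\begin{equation}\label{polar}
R(tu)=\delta^2-2\delta tr+t^2+CH(t,r).
\end{equation}
For $r>0$, set $m=tr$, $\sigma=t\sqrt{1-r^2}$, $a=m/\sigma$ and $b=1/\sigma$. Differentiation gives $\partial_rH=t\,\E[U'(m+\sigma Z)(1-aZ)]$. Evaluating this for $U_1$ and $U_2$ separately, we obtain
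\begin{equation}\label{dr}
-\partial_rH=t\{g(0)-g(b)\},\qquad g(y)=\int_{y-a}^{y+a}\phi(z)\,dz-a\{\phi(y-a)+\phi(y+a)\}.
\end{equation}
The derivative of $g$ is
\[
g'(y)=2\phi(y)e^{-a^2/2}\sinh(ay)\{ay\coth(ay)-1-a^2\}.
\]
The function $z\coth z$ increases from $1$ to $\infty$ on $(0,\infty)$. Hence $g$ first decreases and then increases to its limit $0$.

For $0<y\le1$, the inequalities $z\coth z\le1+z^2/3$ and $\sinh z\ge z$ give $-g'(y)\ge\frac43\phi(1)e^{-a^2/2}a^3y$. For $y>1$ we have $g(y)\le\max\{g(1),0\}$, while
\[
g(0)=\int_0^a2z^2\phi(z)\,dz\ge\tfrac23\phi(0)a^3e^{-a^2/2}.
\]
Since $\frac23\phi(1)>\frac17$, it follows in both cases that $g(0)-g(b)\ge\frac17a^3e^{-a^2/2}\min(b^2,1)$. Now $r\le a\le\Delta$ and $b\ge1/t$, so
\[
-\partial_rH\ge\tfrac17r^3e^{-\Delta^2/2}\min(t,t^{-1}).
\]
Integrating from $r$ to $\rho$ and using $\rho^4-r^4\ge\rho^4(1-r/\rho)$ proves the first assertion.

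Next, $H(t,r)=\E(1-t|V|)_+$ is convex in $t\ge0$, with
\begin{equation}\label{dt}
\partial_tH=-\E[\,|V|;\ t|V|<1\,],\qquad \partial_t^2H=t^{-3}p_{|V|}(1/t),
\end{equation}
where $p_{|V|}$ is the density of $|V|$. Also $\E|V|\ge\max\{|r|,\sqrt{2(1-r^2)/\pi}\}\ge1/2$. Thus $t\mapsto R(tu_*)$ has second derivative at least $2$, and its slope at zero is at most $-2\delta\rho-C/2<0$. It has a unique minimizer $t_*>0$. For $r\ge0$ we have shown that
\begin{align}
R(tu_*)-R(\omega_*)&\ge(t-t_*)^2,\label{rad}\\
R(tu)-R(tu_*)&\ge t\Big\{\delta\rho+\frac{C\rho^4e^{-\Delta^2/2}}{56\max(1,t^2)}\Big\}\|u-u_*\|^2.\label{ang}
\end{align}
The identity $R(-\omega)-R(\omega)=4\delta\omega'\mu$ deals with $r<0$.\qed

\subsection*{Proof of Proposition \ref{p2}}
All constants in this proof depend only on $C$. By \eqref{dt}, $2t_*=2\delta\rho+C\,\E[|V|;t_*|V|<1]$. The expectation is at most $1$, and at least $\E|V|-t_*\E V^2\ge1/2-t_*$. This gives $3/10\le t_*\le C$.

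Write $\omega=tu$ and $\gamma=\omega-\omega_*$. Then
\begin{equation}\label{dist}
\|\gamma\|^2=(t-t_*)^2+tt_*\|u-u_*\|^2,\qquad\|u-u_*\|^2\le2 .
\end{equation}
Let $\Delta_0\ge1$ be a constant to be chosen below.

Suppose first that $\Delta\le\Delta_0$, so that $\tau$ and $\kappa$ are bounded. If $t\le2t_*$, the sum of \eqref{rad} and \eqref{ang} is at least $c\kappa\|\gamma\|^2$. If $t>2t_*$, then $\|\gamma\|^2\le5(t-t_*)^2$, and the same conclusion follows.

Now let $\Delta>\Delta_0$. We have $R(\omega)=\E f(m+\sigma Z)$, where $m=\omega'\mu\ge0$, $\sigma=\|\omega\|_\Sigma$ and $f(z)=(z-\delta)^2+CU(z)$. The slope of $f$ is at most $-1$ on $(0,1)$ and at least $1$ on $(1,\infty)$, and $f(z)\ge f(|z|)$. Hence $f(z)-f(1)\ge\big||z|-1\big|$. With $q(\omega)=|m-1|+\sigma$,
\[
R(\omega)-f(1)\ge\E[\,|m-1+\sigma Z|;\ Z\ge0\,]\ge c_1q(\omega),
\]
because the middle expression is a norm of $(m-1,\sigma)\in\R^2$. The vector $\omega_0$ has $m=1$ and $\sigma=1/\Delta$, so $R(\omega_*)\le R(\omega_0)\le f(1)+K_1/\Delta$. Put $D=2K_1/c_1$. Then $q(\omega_*)\le D/\Delta$. If $q(\omega)\ge D/\Delta$, then
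\[
R(\omega)-R(\omega_*)\ge c_1q(\omega)/2\ge c_1\|\gamma\|/4,
\]
since $\|\gamma\|\le q(\omega)+q(\omega_*)$.

It remains to treat $q(\omega)<D/\Delta$. Move from $(t,r)$ to $(t,\rho)$, and then to $(t_*,\rho)$. At every point of this path, $\sigma\le D/\Delta$ and the first coordinate is within $D/\Delta$ of $1$. Therefore $|m-1|\le2D/\Delta$. If $\Delta_0\ge4D$, then $m\ge1/2$ and $\sigma\ge m/\Delta\ge1/(2\Delta)$ along the path, so that
\[
|b-a|=|1-m|/\sigma\le4D,\qquad a\ge\Delta/(2D).
\]
The integral in the definition of $g$ is largest at $y=0$. Hence, on the first leg, \eqref{dr} gives
\[
-\partial_rH\ge ta\{\phi(b-a)-2\phi(a)\}\ge c\Delta,
\]
once $\Delta_0$ is so large that $4\phi(\Delta_0/(2D))\le\phi(4D)$. On the second leg, \eqref{dt} gives $\partial_t^2H\ge t^{-3}\tau\phi(b-a)\ge c\Delta$. As $t_*$ is a stationary point of $R(tu_*)$, we conclude from \eqref{polar} and \eqref{dist} that
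\[
R(\omega)-R(\omega_*)\ge c\Delta\{(\rho-r)+(t-t_*)^2\}\ge c\Delta\|\gamma\|^2 .
\]
Finally, $\kappa\le3\Delta$.\qed

\subsection*{Proof of Theorem \ref{t1}}
A feasible vector is $\omega=\omega_0+\gamma$ with $\gamma'\mu=0$. For such a vector,
\[
v:=\omega'\Sigma\omega=\Delta^{-2}+\|\gamma\|^2,\qquad R(\omega)=(\delta-1)^2+v+Ch(v).
\]
Every $v\ge\Delta^{-2}$ occurs, because $d\ge2$.

The second derivative of $U$ consists of point masses $1,-2,1$ at $-1,0,1$. The heat equation therefore gives
\[
h'(v)=\frac{1-2p+p^4}{2\sqrt{2\pi v}},\qquad p=e^{-1/(2v)}.
\]
The numerator is smallest at $p=2^{-1/3}$, where it exceeds $-0.191$. It can be negative only if $p>1/2$, that is, if $1/(2v)<\log2$. Hence $h'\ge-0.191\sqrt{\log2}/(2\sqrt\pi)>-1/22$, and $C^*\ge22$. Since $h>0$ and $h(v)\to0$ as $v\to\infty$, $C^*$ is finite.

By the definition of $C^*$, $R(\omega)-R(\omega_0)\ge(1-C/C^*)\|\gamma\|^2$. At $\omega=\omega^\lambda$, the left side is at most $\lambda\sqrt s\|\gamma\|_2$ by \eqref{l1}. This proves the first bound.

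The one-sided derivative of the penalized criterion at $\omega^\lambda$ in the direction $-\gamma$ is nonnegative. By convexity of the penalty,
\[
2\{1+Ch'(v)\}\|\gamma\|^2\le\lambda(\|\omega_0\|_1-\|\omega^\lambda\|_1)\le\lambda\sqrt s\|\gamma\|_2 .
\]
For $C\le11$ the coefficient on the left is at least $1$, which gives the second bound.

If $C>C^*$, some feasible $w$ has $R(w)<R(\omega_0)$. Since $R(\omega^\lambda)\le R(w)+\lambda\|w\|_1$ and $R$ is continuous, $\omega_0$ is not a limit point of $\omega^\lambda$ as $\lambda\to0$.\qed

\subsection*{Proof of Theorem \ref{t2}}
The slope of the penalized criterion at zero in the direction $u_*$ is at most $\lambda\|u_*\|_1-2\delta\rho-C/2$. This proves the last assertion.

Let $\omega=tu$ be a minimizer with $t>0$ and $\|u\|=1$. Comparison with $-\omega$ gives $r=u'\mu\ge0$. The density of $V$ is at most $\tau$, so stationarity in $t$ and \eqref{dt} give $2t\le2\delta+C\tau/t^2$. Thus $t\le\max\{2\delta,(C\tau)^{1/3}\}$. Comparing $tu$ with $tu_*$ and using \eqref{ang} and \eqref{l1},
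\[
t\{\delta\rho+B(C)\}\|u-u_*\|^2\le\lambda t(\|u_*\|_1-\|u\|_1)\le\lambda t\sqrt s\|u-u_*\|_2 .
\]
The result follows from $\|u-u_*\|^2\ge\lambda_{\min}(\tilde\Sigma)\|u-u_*\|_2^2$.\qed

\subsection*{Proof of Theorem \ref{t3}}
Let $\delta=\frac12\sqrt{n_l/n}$ and $\eps=\sqrt{sL/n}$. Write $\E_n$ for the sample average, and put $\langle w,\gamma\rangle_n=\E_n(w'X)(\gamma'X)$, with seminorm $\|\cdot\|_n$. Let $\xi=n_l^{-1/2}\sum_{i\le n_l}(y_ix_i-\mu)\sim N(0,\Sigma)$, with $\xi=0$ if $n_l=0$. Define
\begin{align*}
G_j(\gamma)&=\sqrt n(\E_n-\E)\{U_j((\omega_*+\gamma)'X)-U_j(\omega_*'X)\},\qquad j=1,2,\\
\nu(\gamma)&=\sqrt L\|\gamma\|_1+\sqrt{sL}\|\gamma\| .
\end{align*}
Note that $\nu(u_*)\le K\sqrt{sL}$.

\begin{lemma}\label{dev}
Let $\eps\le1$ and fix $\eps_0>0$. With probability at least $1-e^{-sL}/2$, for all $\gamma$,
\begin{equation}\label{deva}
\sqrt n\,\big|\|\gamma\|_n-\|\gamma\|\big|+\sqrt n\,|\langle u_*,\gamma\rangle_n-\langle u_*,\gamma\rangle|+|\gamma'\xi|\le K\nu(\gamma),
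\end{equation}
and for all $\gamma$ with $\|\gamma\|\ge\eps_0$,
\begin{equation}\label{devb}
|G_1(\gamma)|+|G_2(\gamma)|\le K\big\{\nu(\gamma)+\|\gamma\|\sqrt{\log(\|\gamma\|/\eps_0)}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We use two results from \cite{lmpv}, after the change of variable $\gamma\mapsto\tilde\Sigma^{1/2}\gamma$. Say that a process $W$ has sub-Gaussian increments if $W(0)=0$ and $\|W(\gamma)-W(w)\|_{\psi_2}\le K\|\gamma-w\|$. Theorem 1.3 there states that $\sqrt n(\|\gamma\|_n-\|\gamma\|)$ has this property if $\|\gamma'X\|_{\psi_2}\le K\|\gamma\|$ for all $\gamma$. Theorem 4.1 there, a tail form of Talagrand's majorizing measure theorem, states that for any such process and any bounded set $T\ni0$, with probability at least $1-e^{-z^2}$,
\[
\sup_T|W|\le K\Big\{\E\sup_{\gamma\in T}\gamma'G+z\sup_{\gamma\in T}\|\gamma\|\Big\},\qquad G\sim N(0,\tilde\Sigma).
\]
The condition on $X$ holds because $\gamma'X$ is distributed as $(\gamma'\mu)Y+\|\gamma\|_\Sigma Z$. The process $\gamma'\xi$ has sub-Gaussian increments. So do $G_1$ and $G_2$, since $U_1$ and $U_2$ are 1-Lipschitz and the summands are independent and centered.

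Write $G=G^0+Z\mu$ with $G^0\sim N(0,\Sigma)$, and let $w_k=(|G^0_k|-\sqrt{2ML})_+$. Then
\[
\gamma'G\le\sqrt{2ML}\|\gamma\|_1+(\sqrt M\|w\|_2+|Z|)\|\gamma\| .
\]
As $\E(|Z|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, we have $\E\|w\|_2^2\le dMe^{-L}\le Ms$. Thus $\E\sup_{\nu(\gamma)\le1}\gamma'G\le K$. Each of the four processes therefore satisfies, with probability at least $1-e^{-z^2}$,
\begin{equation}\label{chain}
\sup\{|W(\gamma)|:\nu(\gamma)\le p,\ \|\gamma\|\le q\}\le K(p+zq).
\end{equation}

Take $p=1$, $q=(sL)^{-1/2}$ and $z^2=sL+3$. By homogeneity, this bounds the first and third terms of \eqref{deva}. For the second term, rescale $\gamma$ so that $\nu(\gamma)=\sqrt{sL}$. The bound on the first term gives $\big|\|u_*\pm\gamma\|_n^2-\|u_*\pm\gamma\|^2\big|\le K\eps$, and polarization completes \eqref{deva}.

For \eqref{devb}, apply \eqref{chain} to $G_1$ and $G_2$ for all integers $j,k\ge0$, with
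\[
q=2^j\eps_0,\qquad p=2^k\sqrt{sL}\,q,\qquad z^2=sL+3+j+k .
\]
Given $\gamma$, choose the least $j$ with $\|\gamma\|\le q$, and then the least $k$ with $\nu(\gamma)\le p$. Then $q\le2\|\gamma\|$, $p\le2\nu(\gamma)$, $zq\le3p+\sqrt j\,q$ and $j\le1+\log_2(\|\gamma\|/\eps_0)$. This gives \eqref{devb}. The total failure probability is at most $e^{-sL-3}\{2+2(1-e^{-1})^{-2}\}<e^{-sL}/2$.
\end{proof}

We may assume that $\eps$ is smaller than any given constant depending on $M$, $C$ and $A$. Otherwise the theorem follows from $\bar\ell\le1$ and $n_l\rho^2+n\rho^8\le2n$. Work on the event of Lemma \ref{dev} with $\eps_0=\eps/\kappa$.

For $\omega=\omega_*+\gamma$, expanding \eqref{Q} gives
\begin{align}\label{exp}
Q(\omega)-Q(\omega_*)={}&R(\omega)-R(\omega_*)+(\|\gamma\|_n^2-\|\gamma\|^2)+2t_*(\langle u_*,\gamma\rangle_n-\langle u_*,\gamma\rangle)\nonumber\\
&+n^{-1/2}\{CG_1(\gamma)-CG_2(\gamma)-\gamma'\xi\}+\lambda(\|\omega\|_1-\|\omega_*\|_1).
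\end{align}
We have $\|\gamma\|_n^2-\|\gamma\|^2\ge2\|\gamma\|(\|\gamma\|_n-\|\gamma\|)$. Hence, for $\eps_0\le\|\gamma\|\le K$,
\begin{equation}\label{master}
Q(\omega)-Q(\omega_*)\ge R(\omega)-R(\omega_*)-K\mathcal E(\gamma)+\lambda(\|\gamma\|_1-2\sqrt{Ms}\|\gamma\|),
\end{equation}
where
\[
\mathcal E(\gamma)=\sqrt{L/n}\,\|\gamma\|_1+\eps\|\gamma\|+\|\gamma\|\sqrt{n^{-1}\log(\|\gamma\|/\eps_0)} .
\]

We first bound $\|\hat\omega\|$. The three terms of $Q$ are nonnegative, $n^{-1}\sum_i\tilde y_i^2\le1/4$, and $Q(\hat\omega)\le Q(0)\le C+1/4$. So $\|\hat\omega\|_n\le K$ and $\lambda\|\hat\omega\|_1\le K$. By \eqref{deva} and $A\ge1$, $\|\hat\omega\|\le K+K\eps\|\hat\omega\|$. Thus $\|\hat\omega\|\le K$, with $K$ independent of $A$.

Choose $\omega\in\{\hat\omega,-\hat\omega\}$ with $\omega'\mu\ge0$, and put $\gamma=\omega-\omega_*$. We claim that
\begin{equation}\label{sign}
Q(\omega)-Q(\omega_*)\le K\nu(\gamma)/\sqrt n .
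\end{equation}
This is clear if $\omega=\hat\omega$. Otherwise, use the linear function
\[
\Lambda(w)=Q(-w)-Q(w)=4\delta w'\mu+2w'\xi/\sqrt n .
\]
Let $\alpha=(-\gamma'\mu)_+/(\omega_*'\mu)$. Then $0\le\alpha\le1$ and $(\gamma+\alpha\omega_*)'\mu\ge0$, and \eqref{geom} gives $\alpha t_*\le\|\gamma\|$. Since $Q(-\omega)\le\alpha Q(\omega_*)+(1-\alpha)Q(-\omega_*)$,
\[
Q(\omega)-Q(\omega_*)\le-\Lambda(\gamma+\alpha\omega_*)\le2n^{-1/2}(|\gamma'\xi|+\|\gamma\|\,|u_*'\xi|).
\]
Now \eqref{deva} proves \eqref{sign}.

Suppose that $\|\gamma\|\ge\eps_0$. Combine \eqref{master}, \eqref{sign} and Proposition \ref{p2}. For $A_0$ large, $\lambda\|\gamma\|_1$ absorbs all the other terms in $\|\gamma\|_1$. After division by $\|\gamma\|$,
\begin{equation}\label{last}
c\min\{\kappa\|\gamma\|,1\}\le KA\eps+K\sqrt{n^{-1}\log(\|\gamma\|/\eps_0)} .
\end{equation}
Since $\|\gamma\|\le K$, $\kappa\le3e^{c_0n}$ and $\eps\ge n^{-1/2}$, the logarithm is at most $K+\log n+c_0n$. Take $c_0$ and $\eps$ small, which also makes $n\ge\eps^{-2}$ large. The right side of \eqref{last} is then less than $c$, so the minimum equals $\kappa\|\gamma\|$. Consequently $y=\|\gamma\|/\eps_0$ satisfies $y\le KA+K\sqrt{\log y}$, and $y\le K_A$. In every case, $\|\gamma\|\le K_A\eps/\kappa$.

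Finally, $2\ell(\omega)$ is the squared $\Sigma$-distance between the $\Sigma$-normalizations of $\omega$ and $\omega_*$, and $\|\omega_*\|_\Sigma=t_*/\tau$. Therefore
\begin{equation}\label{loss}
\ell(\omega)\le2\|\gamma\|_\Sigma^2/\|\omega_*\|_\Sigma^2\le K\tau^2\|\gamma\|^2,
\end{equation}
which also holds for $\omega=0$. It remains to note that
\[
\frac{\tau^2\eps^2}{\kappa^2}=\frac{sL}{n(\delta\rho+\rho^4)^2}\le\frac{4sL}{n_l\rho^2+n\rho^8}.
\]
\qed

\subsection*{Proof of Theorem \ref{t4}}
We use two results from \cite{massart}. By Lemma 4.10 there, if $1\le k\le p/4$, there are at least $\exp\{0.233\,k\log(p/k)\}$ vectors in $\{0,1\}^p$ with $k$ ones and pairwise Hamming distances greater than $k/2$. By Birg\'e's inequality, Corollary 2.18 there, any $J\ge2$ distributions $P_j$ and disjoint events $E_j$ satisfy
\[
\min_jP_j(E_j)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_{i,j}\mathrm{KL}(P_i,P_j)}{\log J}\Big\}.
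\]
Take $p=d-1$ and $k=\min\{s-1,\lfloor p/4\rfloor\}\ge s/8$. After scaling, we obtain $J$ Euclidean unit vectors $\zeta\perp e_1$, each with $k$ nonzero entries. Their pairwise distances are at least $1/\sqrt2$, and $\log J\ge cs\log(ed/s)$.

Let $0<\eta\le(1-1/M)/3$ and $\Gamma=\mathrm{diag}(\tau,1,\dots,1)$. For each $\zeta$, define
\[
v=\frac{\tau e_1+\eta\zeta}{\sqrt{\tau^2+\eta^2}},\qquad W\mid Y\sim N(Y\rho v,\ I-\rho^2vv'),\qquad X=\Gamma W .
\]
This distribution has separation $\Delta$, and its Bayes vector is a positive multiple of $e_1+\eta\zeta$. Moreover, $\|v-e_1\|_2\le\eta/\tau$ and
\[
\Sigma^{-1}=I-\rho^2e_1e_1'+ww',\qquad w=\Delta\Gamma^{-1}v,\qquad\|w-\rho e_1\|_2\le\eta .
\]
So $\|\Sigma^{-1}-I\|_{\rm op}\le3\eta$, and the distribution belongs to $\mathcal P(s,\Delta,M)$.

Consider two members $v$ and $\bar v$ of this family, for which $1-v'\bar v\le2\eta^2/\tau^2$. Put $\alpha=\rho\tau^2$. The density of $W$ given $Y$, relative to $N(0,I)$, is
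\[
\text{const}\cdot\exp\{\alpha Yv'W-\Delta^2(v'W)^2/2\},
\]
with a constant independent of $v$. Since $\E WW'=I$ for every $v$, the quadratic terms cancel in the divergences. One labeled observation thus has divergence $\alpha\rho(1-v'\bar v)\le2\rho^2\eta^2$.

If $\Delta\ge1$, data processing bounds the divergence of one unlabeled observation by $2\rho^2\eta^2\le16\rho^8\eta^2$. If $\Delta<1$, write that divergence as $\Psi(\rho)-\Psi(\rho v'\bar v)$, where
\[
\Psi(r)=\E F(r+\sqrt{1-r^2}Z),\qquad F(z)=\log\cosh(\alpha z).
\]
Fix $r$ and let $\psi(y)=\E F'(y+\sqrt{1-r^2}Z)$. Gaussian integration by parts gives
\[
\Psi'(r)=\psi(r)-r\psi'(r)=-\int_0^ry\psi''(y)\,dy .
\]
The function $\psi$ is odd, and $|\psi'''|\le2\alpha^4$ because $|\tanh'''|\le2$. Hence $|\Psi'(r)|\le\frac23\alpha^4|r|^3$. The divergence is at most
\[
\tfrac23\alpha^4\rho^4(1-v'\bar v)\le\tfrac43\tau^6\rho^8\eta^2\le16\rho^8\eta^2 .
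\]
For every $\Delta$, the divergence of the whole sample is therefore at most $16\eta^2(n_l\rho^2+n\rho^8)$. This is at most $\frac12\log J$ if
\[
\eta^2=c\min\{1,\ s\log(ed/s)/(n_l\rho^2+n\rho^8)\}
\]
with $c=c(M)$ small.

The eigenvalue bounds imply $\big\|\omega/\|\omega\|_2-\beta/\|\beta\|_2\big\|_2^2\le8M^2\ell(\omega)$. The Euclidean unit Bayes vectors of the family are at distance at least $\eta/2$ from each other and from each other's negatives. So the events $\{\bar\ell(\check\omega)<\eta^2/(128M^2)\}$, one for each member, are disjoint. The first assertion follows because $2e/(2e+1)<6/7$.

For the second assertion, compare $(\mu,\Sigma)$ with $(-\mu,\Sigma)$. The unlabeled data have the same law in both cases. The likelihood ratio test uses the sign of $\sum_{i\le n_l}y_i\beta'x_i$, and its average error probability is $\Phi(-\sqrt{n_l}\,\Delta)$. The test based on the sign of $\check\omega'\mu$ cannot do better.\qed

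\subsection*{Proof of Theorem \ref{t5}}
Apply Lemma \ref{dev} to the whole sample with $\eps_0=\eps$, and also to the labeled sample alone. Both events hold with probability at least $1-e^{-sL}$. Inequality \eqref{master} remains valid with this $\eps_0$. Under the present assumptions, $\rho$, $\tau$ and $\kappa$ lie between positive constants.

We first record a local property of the population risk. Let $\omega=\omega_*+\gamma$ with $\|\gamma\|\le1/20$. Then $\omega'\mu>0$, and Proposition \ref{p2} gives $R(\omega)-R(\omega_*)\ge c\|\gamma\|^2$. For $0\le y\le2$, set
\[
\psi(y)=R(\omega_*+y\gamma)-R(\omega_*),\qquad\psi_2(y)=C\,\E U_2((\omega_*+y\gamma)'X).
\]
These are smooth functions of the mean and variance of $Y(\omega_*+y\gamma)'X$. The mean and variance are bounded, and the variance is at least $\|\omega_*+y\gamma\|^2/\tau^2\ge c$. The chain rule gives $|\psi'''|\le K\|\gamma\|^3$ and $|\psi_2''|\le K\|\gamma\|^2$. Since $\psi(0)=\psi'(0)=0$, we have $|\psi(y)-y^2\psi(1)|\le K\|\gamma\|^3$. For $0<\theta\le1/2$, it follows that
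\begin{multline}\label{local}
\psi(1)-\psi(1-\theta)-\{\psi_2(1+\theta)-2\psi_2(1)+\psi_2(1-\theta)\}\\
\ge(c\theta-K\theta^2-K\|\gamma\|)\|\gamma\|^2 .
\end{multline}
Fix $\theta$, and then $\eta\le1/20$, both depending only on $M$ and $C$, so that the right side is at least $c\|\gamma\|^2$ whenever $\|\gamma\|\le\eta$.

Next consider the starting value. Let $\tilde\gamma=\tilde\omega-\rho u_*$. Compare $\tilde\omega$ with $\rho u_*$ in Step 1, and use \eqref{geom}, \eqref{l1} and \eqref{deva} for the labeled sample. For $A_0$ large,
\[
\|\tilde\gamma\|_{n_l}^2+\tfrac12\lambda_l\|\tilde\gamma\|_1\le K\lambda_l\sqrt s\|\tilde\gamma\| .
\]
Hence $\|\tilde\gamma\|_1\le K\sqrt s\|\tilde\gamma\|$. When $n_l/(sL)$ is large, \eqref{deva} then gives $\|\tilde\gamma\|_{n_l}\ge\|\tilde\gamma\|/2$, and so $\|\tilde\gamma\|\le K_A\sqrt{sL/n_l}$.

Put $w=(t_*/\rho)\tilde\omega$. By \eqref{deva} for the whole sample, $\|\omega_*\|_n\le K$, and $\|w-\omega_*\|_n$ and $\lambda\|w-\omega_*\|_1$ are at most $K_A\sqrt{sL/n_l}$. The Cauchy--Schwarz inequality and the Lipschitz property of $U$ give
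\[
\|w-\omega_*\|+|Q(w)-Q(\omega_*)|\le K_A\sqrt{sL/n_l}.
\]
On the sphere $\|\gamma\|=\eta$, \eqref{master} gives $Q(\omega_*+\gamma)-Q(\omega_*)\ge c\eta^2$ when $\eps$ is small. Thus, for $n_l/(sL)$ large, $w$ lies inside this sphere and $Q>Q(w)$ everywhere on the sphere.

We have $Q\le Q(w)$ along the polygonal path $w,\omega^{(0)},\omega^{(1)},\dots$. On the first segment this follows from the convexity of $Q$ on rays, and on the others from the convexity of the majorants $\bar Q_k$. The path cannot cross the sphere. Hence the output $\omega=\omega^{(k)}=\omega_*+\gamma$ has $\|\gamma\|<\eta$.

The stopping rule gives $\min\bar Q_k\ge Q(\omega^{(k+1)})\ge\bar Q_k(\omega)-1/n$. Evaluate $\bar Q_k$ at $\omega-\theta\gamma$, and use $\theta g_k'\gamma\le Q_2(\omega+\theta\gamma)-Q_2(\omega)$. This yields
\[
Q(\omega)-Q(\omega-\theta\gamma)\le Q_2(\omega+\theta\gamma)-2Q_2(\omega)+Q_2(\omega-\theta\gamma)+1/n .
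\]
Suppose that $\|\gamma\|\ge2\eps$. Expand the left side by \eqref{exp}, and apply Lemma \ref{dev} at $\gamma$ and $(1\pm\theta)\gamma$. The term $\|\gamma\|_n^2-\|\gamma\|^2$ has the positive coefficient $2\theta-\theta^2$, so it is bounded below as in \eqref{master}. Splitting the coordinates according to the support of $\omega_*$ shows that the penalty contributes at least $\lambda\theta(\|\gamma\|_1-2\sqrt{Ms}\|\gamma\|)$. With \eqref{local}, we obtain
\[
c\|\gamma\|^2+\lambda\theta(\|\gamma\|_1-2\sqrt{Ms}\|\gamma\|)\le K\mathcal E(\gamma)+1/n .
\]
For $A_0$ large, the terms in $\|\gamma\|_1$ can be dropped. Since $1/n\le\eps^2$, the ratio $y=\|\gamma\|/\eps$ satisfies $y\le KA+K\sqrt{\log y}$. So $\|\gamma\|\le K_A\eps$ in every case, and \eqref{loss} completes the proof.\qed

\end{document}
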